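# Recovery of a Small Community Amid an Adversarial Majority: Polynomial Time Below the Cubic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is concerned with the semi-random planted partition problem. A graph on $n$ vertices contains an unknown set $S$ of $\alpha n$ vertices. Edges appear with probability $a/n$ inside $S$ and with probability $b/n$ from $S$ to its complement, and an adversary chooses all the other edges. How large must the signal-to-noise ratio $s=(a-b)^2/\max\{a,b\}$ be for $S$ to be found approximately, up to a short list of candidates? With unlimited computation, $s\gtrsim\alpha^{-2}\log(2/\alpha)$ suffices. For sparse graphs, the known polynomial-time algorithms require $s\gtrsim\alpha^{-3}$.

We show that this cubic dependence is not necessary. If $s\ge C\alpha^{-5/2}$, our algorithm returns at most $1.2/\alpha$ sets, one of which has relative error $O(1/(\alpha^2s))$. Its running time is a fixed polynomial in $n$, multiplied by a factor that depends only on $\alpha$ and $b/a$. The proof rests on a deterministic theorem about list-decodable mean estimation. If the inner products between data points are bounded below, then the usual spectral bound on the Gram matrix of the noise is needed at full strength only for its *off-diagonal* part. We show that this condition is sharp up to a constant. Whether the exponent $2$ can be reached in polynomial time is not decided here.

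## 1 Introduction

### 1.1 General Statement

Learning from untrusted data refers to estimation when only a minority of the observations follow the assumed model. The remaining observations can imitate the genuine ones, so the best that one can ask for is a short list that contains a good answer. This framework grew out of a model of crowdsourcing with colluding raters [1], and was formulated in general in [2].

One of the original applications in [2] is community detection. Here the observations are the rows of an adjacency matrix, and the genuine rows belong to one small community. Nothing is assumed about the rest of the network. The number of genuine observations is then much smaller than their dimension. In this regime, the guarantees of efficient algorithms have remained well short of what is statistically possible.

### 1.2 Problem Definition

Let $[n]=\{1,\ldots,n\}$. An unknown set $S\subseteq[n]$ has $m=\alpha n$ elements, where $\alpha\le1/2$. Fix distinct numbers $a,b\in[0,n]$, and put

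$$\Delta=a-b,\qquad d=\max\{a,b\},\qquad s=\Delta^2/d .$$

Note that $s\le d\le n$. The learner knows $m,a,b$ and observes a matrix $A\in\{0,1\}^{n\times n}$. For $i\in S$,

$$\Pr\{A_{ij}=1\}=\begin{cases}a/n,& j\in S,\\ b/n,& j\notin S.\end{cases}$$

In the **directed model**, these entries are independent. In the **undirected model**, $A$ is symmetric and these entries are independent up to symmetry. In both models, an adversary sees the random entries and then chooses all the others. Loops are allowed only so that the rows of $S$ have a common mean. If the graph is given without loops, the learner can add each loop independently with probability $a/n$.

The **list recovery problem** is to produce $O(1/\alpha)$ sets, one of which, say $\hat S$, has a small relative error $|\hat S\triangle S|/m$. A list of length about $1/\alpha$ is unavoidable, because the adversary can complete the graph to a block model with that many communities. The case of main interest is the sparse one, in which $a,b,\alpha$ are fixed and $n$ grows.

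### 1.3 Contributions of the Present Paper

Polynomial-time list recovery is known when $s\gtrsim\alpha^{-3}$ [2, 3], and exponential-time list recovery is known when $s\gtrsim\alpha^{-2}\log(2/\alpha)$ [4]. So far as we know, it has been open whether any exponent below $3$ can be attained in polynomial time on sparse graphs. We answer this question by attaining the exponent $5/2$, with no logarithmic factor. The result holds in both models and for either sign of $a-b$.

The result has two limitations. First, it does not close the gap down to the exponent $2$. Second, the constant in the running time is exponential in a power of $1/\alpha$ and $d/|\Delta|$, whereas the algorithms of [2, 3] are polynomial in all parameters.

## 2 Literature Review

### 2.1 Semi-Random Planted Partitions

In the ordinary block model with $1/\alpha$ equal communities, efficient detection is possible above the Kesten–Stigum threshold [5]. For comparable $a$ and $b$, this threshold is $s\asymp\alpha^{-2}$. It survives the corruption of a *small* fraction of the edges [6]. For an adversarial majority, the following results are known. They are paraphrased in our notation and are not used in our proofs.

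**Theorem 1.** (See [2].) *In the directed model, a polynomial-time algorithm returns $O(1/\alpha)$ sets, one of which has relative error $O(\log(2/\alpha)/(\alpha^3s))$ with high probability.*

The list-decodable mean estimator of [3] removes the logarithm from this bound.

**Theorem 2.** (See [4].) *List recovery with a small constant relative error is possible in exponential time if $s\ge C\alpha^{-2}\log(2/\alpha)$.*

The relation between the statistical threshold of such models and the Kesten–Stigum threshold is discussed in [7].

### 2.2 Semi-Random Cliques and Independent Sets

The undirected model with $a=0$ is the independent set model of Feige and Kilian [8], without their additional monotone adversary. For edge probability $p=b/n$, the algorithm of [9] handles sets of size $n^{2/3}p^{-1/3}$, up to logarithmic factors. This is again the condition $b\gtrsim\alpha^{-3}$.

For $p=1/2$, the size has been reduced to $n^{1/2+\epsilon}$ in [10] and to $\sqrt n\,\mathrm{polylog}(n)$ in [11]. Those arguments rely on the large common neighborhoods of a dense graph. In a graph of bounded degree, almost all pairs of vertices have no common neighbor.

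### 2.3 Notation and Basic Tools

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\circ$ denotes the entrywise (Hadamard) product. The all-ones matrix is $J$, and $D_\mu$ is the diagonal matrix with diagonal $\mu$. The letters $C,c$ denote positive absolute constants that may change from line to line. As is customary, we ignore rounding errors in solving convex programs and computing eigenvectors.

For a square matrix $Q$, let $\mathcal H(Q)$ be $Q$ with its diagonal replaced by zeros. Then

$$Q\succeq0\ \Longrightarrow\ \|\mathcal H(Q)\|\le\|Q\|, \tag{1}$$

because $Q$ and its diagonal part both lie between $0$ and $\|Q\|I$.

Apart from the standard concentration inequalities in [12, Chapter 2], we use two published results.

**Theorem 3.** (Grothendieck factorization; see [13].) *Let $Q\in\mathbb R^{m\times m}$, and let $\|Q\|_{\infty\to1}$ be the maximum of $u^\top Qv$ over $u,v\in\{-1,1\}^m$. There are probability vectors $\pi,\pi'$ such that, for all $u,v\in\mathbb R^m$,*

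$$u^\top Qv\le2\|Q\|_{\infty\to1}\Big(\sum_i\pi_iu_i^2\Big)^{1/2}\Big(\sum_i\pi'_iv_i^2\Big)^{1/2}.$$

**Theorem 4.** (Robust mean estimation; see [4].) *Suppose a finite family of vectors has a subfamily, containing at least three quarters of its members, whose mean is $\bar x$ and whose empirical covariance is at most $\sigma^2I$. Given the family and $\sigma$, one can compute in polynomial time a vector within distance $C\sigma$ of $\bar x$.*

Several other ideas in our proofs have precedents:

- Deleting the diagonal of a Gram matrix is used for unbalanced bipartite block models in [14].
- Grothendieck's inequality and factorization are applied to sparse random graphs in [15, 16].
- Relaxations with indicator variables for the inliers appear in [17, 18].
- Passing from correlation along edges to global correlation is the method of [19, 20].
- Our search uses the potential argument of weak regularity lemmas [21, 22].
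- Our pruning step adapts the list reduction arguments of [4, 23].

The main new ingredient is Lemma 5.

## 3 New Results

### 3.1 Theorem Statements

The results are stated here. Their proofs are given in Section 5, after the preliminary results of Section 4.

**Theorem 5.** *There are absolute constants $C_0,C$ and an algorithm with running time*

$$\exp\big(C\alpha^{-6}(d/\Delta)^4\big)\,n^{O(1)}$$

*for which the following holds in both the directed and the undirected model. Suppose that*

$$s\ge C_0\,\alpha^{-5/2}. \tag{2}$$

*Then, with probability at least $1-C/m$, and simultaneously for all choices of the adversary, the algorithm returns at most $1.2/\alpha$ sets of size $m$, one of which satisfies*

$$|\hat S\triangle S|\le\frac{C}{\alpha^2s}\,m. \tag{3}$$

**Corollary 1.** *Suppose that the learner is also given a uniformly random vertex of $S$, drawn independently of $A$. On the event of Theorem 5, the learner can return a single set that satisfies (3) with probability at least $0.9$ over the choice of this vertex.*

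**Corollary 2.** *In the undirected model without loops, let $a=0$ and $b\ge C_0\alpha^{-5/2}$. With probability at least $1-C/m$, an independent set of size at least $(1-C/(\alpha^2b))m$ can be found in time $\exp(C\alpha^{-6})n^{O(1)}$.*

Theorem 5 is derived from a deterministic result, for which we fix the following **standing notation**. The matrix $X\in\mathbb R^{n\times N}$ has rows $x_1,\ldots,x_n$. We are given $t\in[n]$ and $\delta\in(0,1/50]$, and we put

$$\tau=t^2/n .$$

**Definition 1.** Let $T\subseteq[n]$ have $t$ elements, and let $\theta\in\mathbb R^N$ be a unit vector. Let $E$ be the matrix with rows $x_i-\theta$, $i\in T$. The pair $(T,\theta)$ is a **$(t,\delta)$-cluster** if

- **(A1)** $\|E\|^2\le\delta^2t$, and
- **(A2)** $\|\mathcal H(EE^\top)\|\le\delta^2\tau$ and $\|E\theta\|^2\le\delta^2\tau$.

**Theorem 6.** *Suppose that $\delta^2\tau\ge1$, and that for some $\kappa\ge1$,*

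$$\langle x_i,x_j\rangle\ge-\kappa\qquad\text{for all }i\ne j. \tag{4}$$

*Given $X,t,\delta,\kappa$, one can compute a list of at most $\exp(C\kappa^2(n/t)^4\delta^{-2})$ vectors, in polynomial time per vector, with the following property. For every $(t,\delta)$-cluster $(T,\theta)$, the list contains a vector $v$ with $\|v-\theta\|^2\le50\delta$.*

These results compare with those of Section 2 as follows.

1. Relative to Theorem 1 and [3], the required signal-to-noise ratio is smaller by a factor of order $\alpha^{-1/2}$.
2. Where both results apply, the error bound (3) is smaller by a factor of order $1/\alpha$. At the boundary of (2), the relative error is already $O(\sqrt\alpha)$.
3. Unlike in Theorem 2, the running time is polynomial in $n$. The degree of the polynomial does not depend on $a,b,\alpha$.

### 3.2 Sample Complexity Analysis

List-decodable mean estimators based on a covariance bound have squared error of order $\|E\|^2/\tau$ [3]. They therefore need $\|EE^\top\|$ to be a small multiple of $\tau$. Theorem 6 asks this only of the off-diagonal part of $EE^\top$ and of the single direction $\theta$. The full norm may be larger by a factor of $n/t$.

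To see what is gained, take $b=a/2$, so that $s$ is proportional to the degree $d$. The rows of $S$ form an unbalanced bipartite graph, with row degrees $d_r\asymp d$ and column degrees $d_c\asymp\alpha d$. In a random biregular graph, the nontrivial singular values lie essentially in the range $\sqrt{d_r-1}\pm\sqrt{d_c-1}$ [24]. This suggests that the Gram matrix of the noise has norm of order $d$, while its off-diagonal part has norm of order only $\sqrt{d_rd_c}\asymp d\sqrt\alpha$. Lemma 1 proves the corresponding upper bounds in our setting. The resulting requirements are as follows.

| Method | Degree required | Community size recovered at degree $d$ | Time as a function of $n$ |
|---|---|---|---|
| [2, 3] | $\alpha^{-3}$ | $nd^{-1/3}$ | polynomial |
| Theorem 5 | $\alpha^{-5/2}$ | $nd^{-2/5}$ | polynomial |
| [4] | $\alpha^{-2}\log(2/\alpha)$ | $n(d/\log d)^{-1/2}$ | exponential |

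## 4 Preliminary Results

This section shows that most rows of $S$ form a cluster, after centering and scaling. The first lemma has no factor of $\log n$, which is essential for bounded degrees.

**Lemma 1.** *Let $Z\in\mathbb R^{m\times N}$ have entries $Z_{ij}=\beta_{ij}-\mathbb E\beta_{ij}$, where the $\beta_{ij}$ are independent Bernoulli variables with means at most $p$. Suppose $N\ge m$ and $mp\ge\sqrt{N/m}$. With probability at least $1-C/m$, there is a set $T$ of at least $0.99m$ rows such that the submatrix $Z_T$ satisfies*

$$\max_{i\in T}|(Z\mathbf 1)_i|\le20\sqrt{Np},\qquad \|\mathcal H(Z_TZ_T^\top)\|\le Cp\sqrt{mN},\qquad\|Z_T\|^2\le CNp .$$

*Proof.* Put $\lambda=mp\ge1$. We first show that

$$\|\mathcal H(ZZ^\top)\|_{\infty\to1}\le C\lambda\sqrt{mN}. \tag{5}$$

Fix $u,v\in\{-1,1\}^m$, and let $Z_j$ be the $j$-th column of $Z$. Then $u^\top\mathcal H(ZZ^\top)v=\sum_jW_j$, where

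$$W_j=\sum_{i\ne i'}u_iv_{i'}Z_{ij}Z_{i'j}=(u^\top Z_j)(v^\top Z_j)-\sum_iu_iv_iZ_{ij}^2 .$$

The $W_j$ are independent and have mean zero. Let $k_j=\sum_i\beta_{ij}$, so that $\|Z_j\|_1\le k_j+\lambda$. Call column $j$ *light* if $k_j\le6\lambda$. Let $W'_j=W_j$ if column $j$ is light, and $W'_j=0$ otherwise.

For a light column, $|u^\top Z_j|$, $|v^\top Z_j|$ and $\sum_iZ_{ij}^2$ are all at most $7\lambda$. For $0\le r\le7\lambda$, Bernstein's inequality gives

$$\Pr\{|u^\top Z_j|\ge r\}\le2e^{-r^2/(7\lambda)},$$

and similarly for $v$. Hence both linear forms, multiplied by the indicator of lightness, have sub-Gaussian norm at most $C\sqrt\lambda$. It follows that $W'_j$ has sub-exponential norm at most $C\lambda$. Since $N\ge m$, Bernstein's inequality for sub-exponential variables gives

$$\Big|\sum_j(W'_j-\mathbb EW'_j)\Big|\le C\lambda\sqrt{mN}$$

with probability at least $1-2e^{-3m}$. By a union bound, this holds for all $4^m$ pairs $(u,v)$ with probability at least $1-2e^{-m}$.

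To handle the other columns, put $h_j=(k_j+\lambda)^2\mathbf 1\{k_j>6\lambda\}$. This variable does not depend on $u,v$. We have $|W_j-W'_j|\le h_j$, and hence $|\mathbb EW'_j|\le\mathbb Eh_j$. The Chernoff bound gives $\Pr\{k_j\ge k\}\le2^{-k}$ for $k\ge6\lambda$, so $\mathbb Eh_j$ and $\mathbb Eh_j^2$ are at most $C$. By Chebyshev's inequality, $\sum_jh_j\le CN$ with probability at least $1-C/N$. Since $N\le\lambda\sqrt{mN}$ by hypothesis, (5) follows.

Now apply Theorem 3 to $\mathcal H(ZZ^\top)$, and discard the rows with $\max\{\pi_i,\pi'_i\}>1000/m$. There are at most $0.002m$ of them. By (5), the remaining principal submatrix has norm at most $Cp\sqrt{mN}$.

Discard also the rows with $|(Z\mathbf 1)_i|>20\sqrt{Np}$. These events are independent, and each has probability at most $1/400$ by Chebyshev's inequality. With probability at least $1-e^{-cm}$, at most $0.008m$ of them occur. The rows that remain satisfy the first two assertions.

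Finally, each remaining row has

$$\sum_jZ_{ij}^2\le\sum_j|Z_{ij}|\le(Z\mathbf 1)_i+2Np\le22Np .$$

Adding this bound on the diagonal to the second assertion gives the third. ∎

We now convert the graph into vectors. Let $A_i$ be the $i$-th row of $A$, written as a column vector, and let $d_i$ be the sum of its entries. Put

$$\Pi=I-J/n,\qquad R=\Delta\sqrt{\alpha(1-\alpha)/n},\qquad 
x_i=\begin{cases}\Pi A_i/R,& d_i\le2d,\\0,& d_i>2d.\end{cases} \tag{6}$$

To each set $U$ of size $m$, associate the unit vector

$$\theta_U=\frac{\mathbf 1_U-\alpha\mathbf 1}{\sqrt{m(1-\alpha)}} .$$

Then $\Pi\,\mathbb EA_i=R\,\theta_S$ for $i\in S$.

The entries of $A$ are nonnegative, so

$$\langle\Pi A_i,\Pi A_j\rangle=\langle A_i,A_j\rangle-d_id_j/n\ge-d_id_j/n.$$

Therefore, whatever the adversary does, (4) holds with

$$\kappa=8d^2/(\alpha\Delta^2). \tag{7}$$

**Lemma 2.** *There is an absolute constant $C_1$ such that the following holds under (2), for all sufficiently large $C_0$. With probability at least $1-C/m$, there is a set $T\subseteq S$ of size $\lceil0.97m\rceil$ with two properties.*

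*(i) The matrix $E$ with rows $x_i-\theta_S$, $i\in T$, satisfies*

$$\|E\|^2\le\frac{C_1m}{\alpha^2s},\qquad\max\big\{\|\mathcal H(EE^\top)\|,\ \|E\theta_S\|^2\big\}\le\frac{C_1m}{\alpha^{3/2}s}.$$

*(ii) For every set $U$ of size $m$, at most $0.03\alpha m$ indices $i\in T$ have $|\langle x_i-\theta_S,\theta_U\rangle|>0.01$.*

*This event depends only on the rows of $A$ indexed by $S$.*

*Proof.* Let $Z$ have rows $A_i-\mathbb EA_i$, $i\in S$. Write $Z=Z^{(0)}+Z^{(1)}+Z^{(2)}$, where

- $Z^{(0)}$ keeps the columns outside $S$,
- $Z^{(1)}$ keeps the upper triangle and the diagonal of the $S\times S$ block, and
- $Z^{(2)}$ keeps the strict lower triangle of that block.

In both models, each piece has independent entries.

(i) Apply Lemma 1 to the three pieces, with $p=d/n$ and with $N=n-m$, $m$ and $m$ respectively. This is permitted because $mp=\alpha d\ge\alpha^{-1/2}$. Choose $T$ inside the intersection of the three resulting sets. For $i\in T$,

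$$|(Z\mathbf 1)_i|\le60\sqrt d,\qquad|(Z\mathbf 1_S)_i|\le40\sqrt{\alpha d}. \tag{8}$$

In particular, $d_i\le d+60\sqrt d\le2d$, because $d\ge C_0$. Thus $E=Z_T\Pi/R$.

Put $Z'=Z_T^{(1)}+Z_T^{(2)}$ and $\zeta=Z_T\mathbf 1$. Then

$$R^2EE^\top=Z_T^{(0)}Z_T^{(0)\top}+Z'Z'^\top-\zeta\zeta^\top/n .$$

By Lemma 1, the first term has norm at most $Cd$, and its off-diagonal part has norm at most $Cd\sqrt\alpha$. By Lemma 1 and (8), each of the other two terms has norm at most $C\alpha d$. Using (1), we obtain

$$R^2\|E\|^2\le Cd,\qquad R^2\|\mathcal H(EE^\top)\|\le Cd\sqrt\alpha .$$

Since $\Pi\theta_S=\theta_S$, (8) also gives $R^2\|E\theta_S\|^2=\|Z_T\theta_S\|^2\le C\alpha d$. Assertion (i) now follows from $d/R^2\le2m/(\alpha^2s)$.

(ii) Fix $U$, and put $f=\mathbf 1_U-\alpha\mathbf 1$. For $i\in T$,

$$\langle x_i-\theta_S,\theta_U\rangle=\frac{(Zf)_i}{\Delta\alpha(1-\alpha)} .$$

If this exceeds $0.01$ in absolute value, then $|(Z^{(k)}f)_i|>\alpha|\Delta|/600$ for some $k$.

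For fixed $k$, these events are independent over $i\in S$. The variable $(Z^{(k)}f)_i$ is a sum of independent centered terms bounded by $1$, and its variance is at most $\alpha d$. Since $|\Delta|\le d$ and $\alpha s\ge C_0$, Bernstein's inequality bounds the probability of each event by $e^{-c\alpha s}$. Hence more than $0.01\alpha m$ of them occur with probability at most $2^me^{-c\alpha^2sm}$.

There are three values of $k$ and at most $(e/\alpha)^m$ sets $U$. Since $\alpha^2s\ge C_0\alpha^{-1/2}$, the union bound is at most $e^{-m}$ when $C_0$ is large. ∎

The last lemma of this section converts vectors back into sets.

**Lemma 3.** *For $v\in\mathbb R^n$, let $U(v)$ be the set of indices of its $m$ largest coordinates, with ties broken arbitrarily. Then $\|\theta_{U(v)}-\theta_S\|\le2\|v-\theta_S\|$. Moreover, $|U\triangle S|\le m\|\theta_U-\theta_S\|^2$ for every set $U$ of size $m$.*

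*Proof.* The set $U(v)$ maximizes $\langle v,\theta_U\rangle$, so it minimizes $\|v-\theta_U\|$. The triangle inequality gives the first assertion. The second follows from $\|\theta_U-\theta_S\|^2=|U\triangle S|/(m(1-\alpha))$. ∎

## 5 Proofs of Theorems 5 and 6

### 5.1 A Semidefinite Relaxation

We return to the standing notation and assume the hypotheses of Theorem 6. Put $G=\mathcal H(XX^\top)$. By (4), every entry of $G$ is at least $-\kappa$.

Consider symmetric matrices with blocks of sizes $1,n,N$, written as

$$Y=\begin{bmatrix}1&\mu^\top/\sqrt t&v^\top\\ \mu/\sqrt t&M/t&F/\sqrt t\\ v&F^\top/\sqrt t&V\end{bmatrix}.$$

Let $\mathcal K$ be the set of all such matrices that satisfy

$$Y\succeq0,\qquad M_{ii}=\mu_i\ \ (i\in[n]),\qquad\mathbf 1^\top\mu=t,\qquad\operatorname{tr}V=1, \tag{9}$$

$$\begin{bmatrix}D_\mu&D_\mu X-F\\(D_\mu X-F)^\top&\delta^2t\,I\end{bmatrix}\succeq0, \tag{10}$$

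$$(1-\delta)M-2\delta\tau D_\mu\ \preceq\ G\circ M\ \preceq\ (1+\delta)M+2\delta\tau D_\mu . \tag{11}$$

These constraints are linear equations and linear matrix inequalities, and $\mathcal K$ is compact and convex. Let $y$ denote the first column of $Y$. By (9) and a Schur complement, $Y\succeq yy^\top$ and $\operatorname{tr}Y=3$. Consequently $\|y\|^2\le3$, $\|v\|\le1$, and $0\le\mu_i\le1$.

**Lemma 4.** *Let $(T,\theta)$ be a $(t,\delta)$-cluster, and put $z=(1,\mathbf 1_T/\sqrt t,\theta)$. Then $zz^\top\in\mathcal K$.*

*Proof.* Here $\mu=\mathbf 1_T$, $M=\mathbf 1_T\mathbf 1_T^\top$ and $F=\mathbf 1_T\theta^\top$, so (9) is clear. The matrix $D_\mu X-F$ is $E$ padded with zero rows, so (10) follows from (A1).

For (11), put $\xi=E\theta$. The $T\times T$ block of $G$ satisfies

$$G_{TT}-J=\xi\mathbf 1^\top+\mathbf 1\xi^\top+\mathcal H(EE^\top)-I-2D_\xi .$$

By (A2), every $f\in\mathbb R^T$ satisfies

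$$2|\xi^\top f|\,|\mathbf 1^\top f|\le\delta(\mathbf 1^\top f)^2+\delta^{-1}\|\xi\|^2\|f\|^2\le\delta(\mathbf 1^\top f)^2+\delta\tau\|f\|^2 .$$

Since $\delta^2\tau\ge1$, we also have $\|I+2D_\xi\|\le1+2\delta\sqrt\tau\le3\delta^2\tau$. Therefore

$$|f^\top(G_{TT}-J)f|\le\delta(\mathbf 1^\top f)^2+(\delta+4\delta^2)\tau\|f\|^2 .$$

This gives (11), because $4\delta\le1$. ∎

### 5.2 The Main Lemma

One may think of $Y$ as the moment matrix of a random cluster, and of $Y-yy^\top$ as its covariance. An average over very many unrelated clusters would have a covariance of small spectral norm, and a short vector $v$. The next lemma shows that no feasible point has both properties. Define

$$\eta=\frac{\delta t^2}{12\kappa n^2}.$$

**Lemma 5.** *If $Y\in\mathcal K$ and $\|Y-yy^\top\|\le\eta$, then $\|v\|\ge1-24\delta$.*

*Proof.* Put $\Sigma=M-\mu\mu^\top$. Reading off the blocks of $Y-yy^\top$ gives

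$$0\preceq\Sigma\preceq\eta t\,I,\qquad\|F-\mu v^\top\|\le\eta\sqrt t . \tag{12}$$

Let $u\in\{0,1\}^n$ be the indicator of $\{i:\mu_i\ge t/(2n)\}$, and put

$$\nu=\mu\circ u,\qquad\ell=\mu^\top u .$$

The coordinates with $u_i=0$ contribute at most $t/2$ to $\mathbf 1^\top\mu$, so $t/2\le\ell\le t$. We shall bound $\|X^\top\nu\|$ from below and from above.

Let $D$ be the diagonal matrix with $D_{ii}=1/\mu_i$ if $u_i=1$, and $D_{ii}=0$ otherwise. Put $Q=D\Sigma D\succeq0$. Since $\|D\|\le2n/t$, (12) gives $\|Q\|\le4\eta n^2/t$. Since $0\preceq\Sigma\preceq M$ and $\operatorname{tr}M=t$, we have

$$0\le\langle\Sigma,Q\rangle\le\langle M,Q\rangle\le4\eta n^2=\frac{\delta t^2}{3\kappa}. \tag{13}$$

Moreover $\Sigma_{ii}\le\mu_i$, and so

$$\langle D_\mu,Q\rangle=\sum_{i:\,u_i=1}\Sigma_{ii}/\mu_i\le n. \tag{14}$$

Pair the upper bound in (11) with the positive semidefinite matrix $Q$. By (13) and (14),

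$$\langle G\circ M,Q\rangle\le(1+\delta)\frac{\delta t^2}{3\kappa}+2\delta\tau n\le\frac83\,\delta t^2 . \tag{15}$$

On the other hand, the numbers $\Sigma_{ij}Q_{ij}=D_{ii}D_{jj}\Sigma_{ij}^2$ are all nonnegative. The entrywise bound $G_{ij}\ge-\kappa$ and (13) therefore give

$$\langle G\circ\Sigma,Q\rangle=\sum_{i,j}G_{ij}\Sigma_{ij}Q_{ij}\ge-\kappa\langle\Sigma,Q\rangle\ge-\frac13\,\delta t^2 . \tag{16}$$

Subtract (16) from (15), and use $M-\Sigma=\mu\mu^\top$ and $D\mu=u$. This yields

$$3\delta t^2\ge\sum_{i,j}G_{ij}\mu_i\mu_jQ_{ij}=\sum_{i,j}G_{ij}u_iu_j\Sigma_{ij}=u^\top(G\circ M)u-\nu^\top G\nu . \tag{17}$$

Next apply the lower bound in (11) to the vector $u$. Since $u^\top Mu\ge\ell^2$ and $\tau\ell\le t^2$,

$$u^\top(G\circ M)u\ge(1-\delta)\ell^2-2\delta t^2 . \tag{18}$$

The diagonal of $XX^\top$ is nonnegative, so $\nu^\top G\nu\le\|X^\top\nu\|^2$. Combining this with (17), (18) and $t\le2\ell$ gives

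$$\|X^\top\nu\|^2\ge(1-\delta)\ell^2-5\delta t^2\ge(1-21\delta)\ell^2 . \tag{19}$$

For the upper bound, write

$$X^\top\nu=\ell v+(D_\mu X-F)^\top u+(F-\mu v^\top)^\top u .$$

A Schur complement in (10) gives $(D_\mu X-F)(D_\mu X-F)^\top\preceq\delta^2tD_\mu$. So the second term has norm at most $\delta\sqrt{t\ell}\le2\delta\ell$. By (12), the third term has norm at most $\eta\sqrt{tn}\le\eta n\le\delta\ell$. Hence

$$\|X^\top\nu\|\le(\|v\|+3\delta)\ell.$$

Comparison with (19) gives $\|v\|\ge\sqrt{1-21\delta}-3\delta\ge1-24\delta$. ∎

### 5.3 Proof of Theorem 6

If $\mathcal K$ is empty, then by Lemma 4 there is no cluster, and we return the empty list. Otherwise we search $\mathcal K$ along a tree whose depth is bounded in terms of $\eta$.

Put $\gamma=\eta/5$, and let $e$ be the first coordinate vector, so that $y=Ye$. For $Y\in\mathcal K$, let $g$ be a unit eigenvector of $Y-yy^\top$ for its largest eigenvalue, and let $\tilde v=(0,0,v)$. Define

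$$B_1=gg^\top,\qquad B_2=\tfrac12(ge^\top+eg^\top),\qquad B_3=\tfrac12(\tilde ve^\top+e\tilde v^\top).$$

Each of these matrices has Frobenius norm at most $1$. The six *children* of $Y$ are the projections of the matrices $Y\pm\gamma B_k$ onto $\mathcal K$, in the Frobenius norm. Each projection is a semidefinite program of polynomial size.

Start from any point of $\mathcal K$, generate all of its descendants down to depth $\lceil18/\gamma^2\rceil$, and return the block $v$ of every node. The number of nodes is $\exp(O(\gamma^{-2}))$, which is the stated bound.

Fix a cluster $(T,\theta)$, and let $z$ be as in Lemma 4. Call a node $Y$ *good* if

$$|\langle B_k,zz^\top-Y\rangle|\le\gamma,\qquad k=1,2,3 .$$

We first show that the tree contains a good node. If $Y$ is not good, then some $B\in\{\pm B_1,\pm B_2,\pm B_3\}$ has $\langle B,zz^\top-Y\rangle>\gamma$. For this $B$,

$$\|zz^\top-Y-\gamma B\|_F^2<\|zz^\top-Y\|_F^2-\gamma^2 .$$

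Since $zz^\top\in\mathcal K$, projection onto $\mathcal K$ does not increase the distance to $zz^\top$. So a node that is not good has a child whose squared distance to $zz^\top$ is smaller by more than $\gamma^2$. At the root this squared distance is at most $18$, because both matrices are positive semidefinite with trace $3$. Thus a good node occurs within the prescribed depth.

Now let $Y$ be good. The conditions for $k=1,2$ give

$$g^\top Yg\le(g^\top z)^2+\gamma,\qquad|g^\top z-g^\top y|\le\gamma.$$

Since $\|y\|,\|z\|\le\sqrt3$,

$$\|Y-yy^\top\|=g^\top Yg-(g^\top y)^2\le\gamma+2\sqrt3\,\gamma\le\eta .$$

Lemma 5 therefore gives $\|v\|^2\ge1-48\delta$. The condition for $k=3$ says that $|\langle v,\theta-v\rangle|\le\gamma$. Hence

$$\|\theta-v\|^2=1-\|v\|^2-2\langle v,\theta-v\rangle\le48\delta+2\gamma\le50\delta .$$

∎

### 5.4 Proof of Theorem 5

Work on the event of Lemma 2, and write $\theta=\theta_S$. The algorithm has three steps.

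**Step 1: A list of bounded length.** Form the vectors (6). Take $t=\lceil0.97m\rceil$, $\delta=10^{-7}$, and $\kappa$ as in (7). Then $\tau\ge0.94\alpha m$, and

$$\alpha m=\alpha^2n\ge\alpha^2s\ge C_0.$$

By (2), the two bounds in Lemma 2(i) are at most $C_1m/C_0$ and $C_1\alpha m/C_0$ respectively. For large $C_0$, it follows that $\delta^2\tau\ge1$ and that $(T,\theta)$ is a $(t,\delta)$-cluster.

Apply Theorem 6, and replace each output $v$ by $\theta_{U(v)}$. Call the resulting set of unit vectors $\mathcal L$. Its size is at most $\exp(C\alpha^{-6}(d/\Delta)^4)$. By Lemma 3, it contains a vector $\phi^*$ with

$$\|\phi^*-\theta\|\le2\sqrt{50\delta}\le0.01 .$$

**Step 2: Pruning.** For $\phi\in\mathcal L$, put $\mathcal N(\phi)=\{i:\langle x_i,\phi\rangle\ge0.98\}$. Call $\phi$ and $\phi'$ *far* if $\langle\phi,\phi'\rangle<0.95$. Retain $\phi$ if there is a vector $\omega\in[0,1]^n$, supported on $\mathcal N(\phi)$, such that

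$$\sum_i\omega_i=0.9m,\qquad\sum_{i\in\mathcal N(\phi')}\omega_i\le0.03\alpha m\quad\text{for all }\phi'\in\mathcal L\text{ far from }\phi. \tag{20}$$

This is a linear program. Among the retained vectors, greedily choose a maximal family $\phi_1,\ldots,\phi_L$ whose members are pairwise far.

We claim that $\phi^*$ is retained. Since $\langle\theta,\phi^*\rangle\ge0.99$, Lemma 2(ii) gives

$$|T\cap\mathcal N(\phi^*)|\ge0.97m-0.03\alpha m\ge0.9m.$$

If $\phi'$ is far from $\phi^*$, then $\langle\theta,\phi'\rangle<0.96$. Lemma 2(ii) then gives $|T\cap\mathcal N(\phi')|\le0.03\alpha m$. So a multiple of the indicator of $T\cap\mathcal N(\phi^*)$ satisfies (20), which proves the claim. By maximality, some $\phi_k$ is not far from $\phi^*$. Hence

$$\max_k\langle\phi_k,\theta\rangle\ge0.94. \tag{21}$$

To bound $L$, let $\omega^{(k)}$ be a solution of (20) for $\phi_k$. Then $\|\omega^{(k)}\|^2\le0.9m$, and $\langle\omega^{(k)},\omega^{(l)}\rangle\le0.03\alpha m$ for $k\ne l$. By the Cauchy–Schwarz inequality,

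$$0.81\alpha mL^2=\frac{(0.9mL)^2}{n}\le\Big\|\sum_k\omega^{(k)}\Big\|^2\le0.9mL+0.03\alpha mL^2 .$$

Thus $L\le1.2/\alpha$.

**Step 3: Refinement.** Write $\phi_k=\theta_{U_k}$. Apply the algorithm of Theorem 4 to the family $(x_i)_{i\in U_k}$, with $\sigma^2=2C_1/(\alpha^2s)$. Let $v_k$ be its output, or $v_k=0$ if it fails to give one within its time bound. Return the sets $\hat S_k=U(v_k)$.

We show that $\hat S_k$ satisfies (3) whenever $\langle\phi_k,\theta\rangle\ge0.9$. In that case Lemma 3 gives $|U_k\triangle S|\le0.2m$. Therefore $T'=T\cap U_k$ has at least $0.87m$ elements. By Lemma 2(i),

$$\frac1{|T'|}\sum_{i\in T'}(x_i-\theta)(x_i-\theta)^\top\preceq\sigma^2I .$$

So the vectors indexed by $T'$ have covariance at most $\sigma^2I$, and their mean is within $\sigma$ of $\theta$. Theorem 4 gives $\|v_k-\theta\|\le C\sigma$, and Lemma 3 then gives (3). By (21), at least one $k$ qualifies.

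All three steps take time polynomial in $n$ and in the number of nodes generated in Step 1. This gives the stated running time. ∎

*Proof of Corollary 1.* Given the vertex $i$, return $\hat S_k$ for an index $k$ that maximizes $\langle x_i,\phi_k\rangle$. By Lemma 2(ii), all but

$$0.03m+0.03\alpha mL\le0.066m$$

vertices $i\in S$ satisfy $|\langle x_i-\theta,\phi_l\rangle|\le0.01$ for every $l$. For such a vertex, (21) implies $\langle\phi_k,\theta\rangle\ge0.92$, so Step 3 applies. ∎

*Proof of Corollary 2.* Here $s=b$ and $d=|\Delta|$. From each $\hat S_k$, delete the endpoints of a maximal matching in the induced subgraph, and return the largest of the resulting independent sets. Every edge inside $\hat S_k$ meets $\hat S_k\setminus S$. So at most $2|\hat S_k\setminus S|=|\hat S_k\triangle S|$ vertices are deleted, and the claim follows from (3). ∎

## 6 Sharpness of the Deterministic Condition

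The exponent $5/2$ comes from the first inequality in (A2). The following example shows that the scale $\tau$ in that inequality cannot be enlarged.

**Theorem 7.** *Let $q\ge3$ and $L\ge2$ be integers, and put $n=q^L$ and $t=n/q$. There is a matrix $X$ that satisfies (4) with $\kappa=1$, together with $L$ pairs $(T_k,\theta_k)$, such that $|T_k|=t$, the $\theta_k$ are orthonormal, and each pair satisfies*

$$E\theta_k=0,\qquad\|\mathcal H(EE^\top)\|\le\|E\|^2\le3\tau=3t/q .$$

*Proof.* Index the rows by $i\in[q]^L$. Put $\chi_k(i)=1$ if $i_k=1$, and $\chi_k(i)=-1/(q-1)$ otherwise. For a uniformly random $i$, the $\chi_k(i)$ are independent, with mean $0$ and variance $1/(q-1)$.

Index the columns by the nonempty sets $K\subseteq[L]$, and let $X_{iK}=\prod_{k\in K}\chi_k(i)$. Then

$$\langle x_i,x_j\rangle=\prod_{k=1}^L\big(1+\chi_k(i)\chi_k(j)\big)-1\ge-1 .$$

Let $T_k=\{i:i_k=1\}$, and let $\theta_k$ be the coordinate vector of the column $\{k\}$. That column of $E$ vanishes, so $E\theta_k=0$. The other columns of $E$ come in identical pairs, indexed by $K$ and $K\cup\{k\}$, where $K$ is nonempty and does not contain $k$. Columns from different pairs are orthogonal, and each column in the pair for $K$ has squared norm $t(q-1)^{-|K|}$. Hence $\|E\|^2=2t/(q-1)\le3t/q$. The remaining inequality is (1). ∎

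Now fix $\delta<1/100$ and $q\ge3/\delta^2$, and let $L$ grow. All $L$ pairs satisfy (A1) and the second inequality in (A2). They also satisfy the first inequality in (A2) with $3$ in place of $\delta^2$. No vector is within squared distance $50\delta$ of two of the $\theta_k$. Under this weaker hypothesis, therefore, the length of the list cannot be bounded in terms of $\kappa$, $n/t$ and $\delta$.

This is a limitation of the deterministic condition. It is not a computational lower bound for the semi-random model.

## 7 Conclusions and Future Work

We have shown that a community of relative size $\alpha$ in an otherwise adversarial sparse graph can be list-recovered in polynomial time once $s\ge C_0\alpha^{-5/2}$. The previous requirement was of order $\alpha^{-3}$. The improvement combines two facts. The Gram matrix of an unbalanced random bipartite graph has much smaller fluctuations off its diagonal than on it. In addition, no adversary can make the number of common neighbors of two vertices negative. Lemma 5 uses both facts to rule out a large family of unrelated candidate communities.

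Three questions are not answered here. The first is the computational status of the range between $\alpha^{-2}\log(2/\alpha)$ and $\alpha^{-5/2}$. The second is whether the running time can be made polynomial in $1/\alpha$ and $d/|\Delta|$. The present bound is polynomial in $n$ as long as both quantities are at most $(\log n)^{1/10}$. The third is whether the result extends to a monotone adversary, who may also alter edges incident to $S$ and can thereby violate (A2).

## References

[1] J. Steinhardt, G. Valiant, and M. Charikar, "Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction," in *Proc. NeurIPS*, 2016.

[2] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[3] Y. Cherapanamjeri, S. Mohanty, and M. Yau, "List decodable mean estimation in nearly linear time," in *Proc. FOCS*, 2020.

[4] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

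[5] E. Abbe and C. Sandon, "Proof of the achievability conjectures for the general stochastic block model," *Communications on Pure and Applied Mathematics*, vol. 71, 2018.

[6] S. Mohanty, P. Raghavendra, and D. X. Wu, "Robust recovery for stochastic block models, simplified and generalized," in *Proc. STOC*, 2024.

[7] J. Steinhardt, "Does robustness imply tractability? A lower bound for planted clique in the semi-random model," arXiv:1704.05120, 2017.

[8] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *Journal of Computer and System Sciences*, vol. 63, 2001.

[9] T. McKenzie, H. Mehta, and L. Trevisan, "A new algorithm for the robust semi-random independent set problem," in *Proc. SODA*, 2020.

[10] R.-D. Buhai, P. K. Kothari, and D. Steurer, "Algorithms approaching the threshold for semi-random planted clique," in *Proc. STOC*, 2023.

[11] J. Błasiok, R.-D. Buhai, P. K. Kothari, and D. Steurer, "Semirandom planted clique and the restricted isometry property," in *Proc. FOCS*, 2024.

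[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] J. A. Tropp, "Column subset selection, matrix factorization, and eigenvalue optimization," in *Proc. SODA*, 2009.

[14] L. Florescu and W. Perkins, "Spectral thresholds in the bipartite stochastic block model," in *Proc. COLT*, 2016.

[15] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probability Theory and Related Fields*, vol. 165, 2016.

[16] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures & Algorithms*, vol. 51, 2017.

[17] S. Karmalkar, A. Klivans, and P. K. Kothari, "List-decodable linear regression," in *Proc. NeurIPS*, 2019.

[18] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," in *Proc. SODA*, 2020.

[19] S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani, and N. Vishnoi, "Unique games on expanding constraint graphs are easy," in *Proc. STOC*, 2008.

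[20] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in *Proc. FOCS*, 2011.

[21] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[22] L. Trevisan, M. Tulsiani, and S. Vadhan, "Regularity, boosting, and efficiently simulating every high-entropy distribution," in *Proc. CCC*, 2009.

[23] I. Diakonikolas, D. M. Kane, and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," in *Proc. STOC*, 2018.

[24] G. Brito, I. Dumitriu, and K. D. Harris, "Spectral gap in random bipartite biregular graphs and applications," *Combinatorics, Probability and Computing*, vol. 31, 2022.
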